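\documentclass{amsart}
\usepackage{amssymb,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\HH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\NI}{\mathrm{NI}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[An exactly solvable particle dynamics for zero-sum games]{An exactly solvable particle dynamics for finding mixed equilibria in zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Large deviations; zero-sum games; mixed Nash equilibrium; Dirichlet process; interacting particle system}

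\begin{abstract}
Particle methods for zero-sum games are not reversible, and their long-time fluctuations are in general unknown. We show that one such method can be solved exactly for every continuous zero-sum game on compact spaces. It is mirror descent-ascent on weighted particles, with new particles of weight about $1/n$ born at random. For every $n$, a product of Dirichlet processes centred at a regularised equilibrium is invariant. When that equilibrium is unique, as it is for generic games, the occupation measure started from any pure strategies converges almost surely to this law. The method thus has no bias at finite $n$. We deduce an explicit long-time large deviation rate for the Nikaid\^o-Isoda error, with a lower bound that depends neither on the dimension nor on the strength of the regularisation.
\end{abstract}

\maketitle

\section{Introduction}

Adversarial problems in machine learning lead to zero-sum games with continuous strategy sets and no convexity. Such games need not have pure equilibria, so one looks for mixed ones and represents each mixed strategy by a cloud of particles \cite{HLC19,DEJ20}. The output is then random. The basic question is how often it is far from equilibrium when the algorithm runs for a long time.

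For Langevin descent-ascent, the most studied method, the mean-field equation can oscillate \cite{MP26}, although its equilibrium is locally stable \cite{SSMC26,WC26}. Particles started near the equilibrium stay there for a time exponential in their number, but the proportion of time they spend there in the long run is left open in \cite{SSMC26}. Global guarantees are known for strongly convex-concave games \cite{CMWW25} and for time-averaged dynamics \cite{KYO24,LM25}. At the particle level, the available results bound an error that vanishes as the number of particles grows. They do not identify the long-time law.

Nilsson and Nyquist \cite{NN22} brought large deviations to this subject. They proved a large deviation principle (LDP) for Langevin descent-ascent and its Nikaid\^o-Isoda (NI) error on a bounded time interval, with a rate function given by a control problem over paths of measures. They proposed to treat mirror-descent-like dynamics next, to compute rate functions for particular games, and to read off the effect of the parameters. In the long run, the obstacle to such a computation is that the players push the loss in opposite directions, so the loss does not provide a Gibbs measure.

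In this paper we give a mirror-descent dynamics for which the computation can be done for all games at once. The weights of the particles follow the Fisher-Rao, or replicator, equation. At rate $n\lambda$ each player adds a particle at a random position, with a $\mathrm{Beta}(1,n)$ weight. The parameter $\lambda$ determines a regularised equilibrium $\pi$, whose NI error is at most $2\lambda$ for two players. We prove the following.
\begin{itemize}
\item The law under which the players' strategies are \emph{independent} Dirichlet processes with mean $\pi$ and concentration $n$ is invariant, for every game and every $n>0$ (Theorem \ref{thm:inv}). The dynamics uses no knowledge of $\pi$.
\item From any pure strategies, the occupation measure converges almost surely to this law if $\pi$ is unique. A Hoeffding-type bound for the NI error holds even if it is not (Theorem \ref{thm:conv}).
\item For unique $\pi$, the long-run fraction of time with $\NI\ge a$ is $e^{-n\mathcal E(a)+o(n)}$, with an explicit exponent $\mathcal E$ (Corollary \ref{cor:ldp}).
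\end{itemize}
No convexity, smoothness or weak interaction is assumed. To our knowledge, this is the first particle method for general continuous zero-sum games whose long-time law, or long-time error exponent, has been determined.

The closest earlier result is due to Hofbauer and Imhof \cite{HI09}. They found Dirichlet invariant laws for a replicator diffusion in finite games that have an interior equilibrium and differ from zero-sum games by a diagonal term matched to the noise. Without that term their process is not positive recurrent. Gamma laws for finite Lotka-Volterra systems go back to Kerner \cite{Ker57}; see \cite{CMS26} for Gaussian noise. Like these works, we use the conservative structure of the zero-sum flow \cite{AL84}. Our births are Sethuraman's stick-breaking step \cite{Set94}, and for the zero loss our process is the chain of Feigin and Tweedie \cite{FT89}. The formal limit $n\to\infty$ is the replicator-mutator equation, whose convergence in finite zero-sum games is proved in \cite{ASI22}. Our convergence proof first uses entropy production to separate the noise from the conservative flow and then uses their commutator, a plan borrowed from Fritz, Funaki and Lebowitz \cite{FFL94}.

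Several questions remain. Our particles do not move, and we make no claim about Langevin or Wasserstein-Fisher-Rao dynamics. We obtain a rate of convergence in time only for finite games. In general, we prove convergence of the law of the last iterate only along a set of times of density one. Finally, we do not analyse the deletion of particles of negligible weight.

\subsection*{Notation}
We write $\ip f\mu=\int f\,d\mu$, and $H(\cdot|\cdot)$ for relative entropy. Spaces of measures carry the weak topology. For a finite measure $\alpha$, $\mathrm{DP}(\alpha)$ is the law of the Dirichlet process \cite{Fer73}. This is the random probability measure whose masses on any finite partition $(A_i)$ are Dirichlet distributed with parameters $(\alpha(A_i))$. It is a Gamma process with shape $\alpha$ divided by its total mass, and it is independent of that mass. Throughout, $B$ has density $n(1-b)^{n-1}$ on $(0,1)$ and is independent of everything else.

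\section{Definitions and model setup}

We work with $K\ge2$ players who play zero-sum games in pairs. This generality is needed in one proof even for $K=2$. Let $\X$ be the disjoint union of the strategy sets $\X_1,\dots,\X_K$. Let $\M$ be the set of measures $\mu$ on $\X$ whose restriction $\mu^k$ to each $\X_k$ is a probability measure. A function on $\X$ is \emph{blockwise constant} if it is constant on each $\X_k$.

\begin{assumption}
Each $\X_k$ is a compact metric space. The loss $l:\X\times\X\to\mathbb R$ is continuous, satisfies $l(x,y)=-l(y,x)$, and vanishes on each $\X_k\times\X_k$. The reference measure $m\in\M$ has full support, and $n,\lambda>0$.
\end{assumption}

This assumption is in force throughout. A two-player game is a continuous function on $\X_1\times\X_2$, extended by antisymmetry. For a signed measure $\sigma$ put $V^\sigma(x)=\int l(x,y)\,\sigma(dy)$, so that
\begin{equation}\label{eq:anti}
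\ip{V^\sigma}{\sigma'}=-\ip{V^{\sigma'}}{\sigma},\qquad \ip{V^\sigma}{\sigma}=0.
\end{equation}
For $z\in\prod_k\X_k$ put $h_z=\sum_j l(\cdot,z_j)$. By \eqref{eq:anti}, the \emph{NI error} of $\mu\in\M$ is
\begin{equation}\label{eq:NI}
\NI(\mu):=\sum_k\Big(\ip{V^\mu}{\mu^k}-\min_{\X_k}V^\mu\Big)=\max_z\,\ip{h_z}{\mu}.
\end{equation}
It is continuous and vanishes exactly at the mixed Nash equilibria.

Write $[f]_\mu$ for the function equal to $f-\ip f{\mu^k}$ on $\X_k$. For $x\in\X_k$ and $b\in[0,1]$ put
\[
S_{b,x}\mu=\mu+b(\delta_x-\mu^k).
\]
Let $(\tau_i,\xi_i)$ be the points, in order of time, of a Poisson process on $(0,\infty)\times\X$ with intensity $n\lambda\,dt\,m(dx)$. Let $B_i$ be independent copies of $B$. The dynamics is
\begin{equation}\label{eq:dyn}
\partial_t\mu_t=-[V^{\mu_t}]_{\mu_t}\,\mu_t\quad\text{between the times }\tau_i,\qquad
\mu_{\tau_i}=S_{B_i,\xi_i}\mu_{\tau_i-}.
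\end{equation}
The differential equation is locally Lipschitz in total variation and preserves $\M$, so the process is well defined. If $\mu_0$ has finite support, then $\mu_t$ is at all times a finite system of weighted particles.

A \emph{polynomial} on $\M$ is a polynomial in finitely many variables $\ip{f}{\mu}$ with $f\in C(\X)$. For bounded measurable $h$, let $\D_hF(\mu)$ be the derivative of $F$ at $\theta=0$ along the curve $\sum_k e^{\theta h}\mu^k/\ip{e^{\theta h}}{\mu^k}$. The generator of \eqref{eq:dyn} acts on polynomials by
\begin{equation}\label{eq:gen}
\A F(\mu)=-\D_{V^\mu}F(\mu)+n\lambda\int\big(\E F(S_{B,x}\mu)-F(\mu)\big)\,m(dx).
\end{equation}

We call $\pi\in\M$ a \emph{$\lambda$-equilibrium} if
\begin{equation}\label{eq:eq}
s\,\pi=\lambda m,\qquad\text{where } s=\lambda+[V^\pi]_\pi .
\end{equation}
These are the rest points of the replicator-mutator equation $\partial_t\mu=-[V^\mu]_\mu\mu+\lambda(m-\mu)$. It suffices that $(V^\pi-c)\pi=\lambda m$ for some blockwise constant $c$, as integration over $\X_k$ shows. The open set $\{s<0\}$ is $m$-null, hence empty. Therefore
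\begin{equation}\label{eq:slack}
s\ge0,\qquad \NI(\pi)\le K\lambda,\qquad \ip s\mu=K\lambda+\ip{V^\pi}{\mu}\quad(\mu\in\M).
\end{equation}
Also $s>0$ $m$-a.e., $\pi$ has full support, and $\pi=\lambda m/s$ on $\{s>0\}$. The measure $\pi$ may have a singular part on $\{s=0\}$, as in Kingman's condensation \cite{Kin78}. Our results include this case, although no particle is ever born in that set.

\begin{lemma}\label{lem:eq}
A $\lambda$-equilibrium exists, and all of them have the same function $s$. It is unique if $s$ has at most one zero in each $\X_k$, in particular if $\X$ is finite. For fixed $m$ and $\lambda$, it is unique for a residual set of losses in the uniform norm.
\end{lemma}

\begin{proof}
Let $0<\delta<\lambda$. For $\mu\in\M$, monotonicity gives a unique blockwise constant $c$ such that $\lambda m/(\delta+(V^\mu-c)^+)$ belongs to $\M$, and $|c|\le\|V^\mu\|_\infty+\lambda$. This defines a continuous self-map of $\M$, which has a fixed point by the Schauder-Tychonoff theorem. A subsequential limit as $\delta\to0$ satisfies $(V^\pi-c)^+\pi=\lambda m$. The open set $\{V^\pi<c\}$ is $m$-null, hence empty, so $\pi$ is a $\lambda$-equilibrium.

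Fix $\varphi\in C(\X)$, and put $l_t(x,y)=l(x,y)+t(\varphi(x)-\varphi(y))$ for $x,y$ in different blocks. If $\pi,\pi'$ are $\lambda$-equilibria for $l_t,l_{t'}$, then \eqref{eq:anti} and \eqref{eq:eq} give
\[
(K-1)(t-t')\ip{\varphi}{\pi-\pi'}=\ip{s-s'}{\pi-\pi'}\le\lambda\int\Big(2-\frac s{s'}-\frac{s'}s\Big)dm\le0 .
\]
For $t=t'$ this forces $s=s'$, and so $\pi=\pi'$ on $\{s>0\}$. This proves the uniqueness criterion.

The inequality also shows that the values of $\ip\varphi\pi$ are ordered in $t$. Hence there is only one value for all but countably many $t$. For $r>0$, the losses whose set of values has diameter less than $r$ are therefore dense. They form an open set, because $\M$ is compact and \eqref{eq:eq} is a closed condition on $(l,\pi)$. Now intersect over rational $r$ and a countable dense set of $\varphi$.
\end{proof}

\section{The invariant law and a.s.-convergence}

Fix a $\lambda$-equilibrium $\pi$, and define a probability measure on $\M$ by
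\[
\Pi_n=\mathrm{DP}(n\pi^1)\otimes\dots\otimes\mathrm{DP}(n\pi^K).
\]
By stick-breaking, the $N$ heaviest atoms of a player carry expected mass at least $1-(n/(n+1))^N$ under $\Pi_n$. Thus $n$ is the effective number of particles.

\begin{theorem}\label{thm:inv}
For every $n>0$, the law $\Pi_n$ is invariant for \eqref{eq:dyn}.
\end{theorem}

\begin{proof}
Suppose first that $\X$ is finite. Choose $o_k\in\X_k$ and use the coordinates $u_x=\log(\mu(x)/\mu(o_k))$ for $x\in\X_k\setminus\{o_k\}$. The flow reads $\dot u_x=V^\mu(o_k)-V^\mu(x)$. It preserves Lebesgue measure, since $V^\mu$ on $\X_k$ does not depend on $\mu^k$. In these coordinates $\Pi_n$ has density proportional to $\prod_x\mu(x)^{n\pi(x)}$. Along the flow, the logarithm of this density has derivative
\begin{equation}\label{eq:drift}
-n\ip{[V^\mu]_\mu}{\pi}=n\ip{V^\pi}{\mu}.
\end{equation}
For $F\in C^1(\M)$, the first term of \eqref{eq:gen} therefore has $\Pi_n$-integral $-n\int F(\mu)\ip{V^\pi}\mu\,d\Pi_n$.

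If $\mu\sim\Pi_n$, then $S_{B,x}\mu$ is obtained by adding a standard exponential variable to the Gamma variable at $x$. This raises the parameter at $x$ by one, so the law of $S_{B,x}\mu$ has density $\mu(x)/\pi(x)$ with respect to $\Pi_n$. By \eqref{eq:eq} and \eqref{eq:slack}, the second term of \eqref{eq:gen} has integral
\[
n\int F(\mu)\big(\ip s\mu-K\lambda\big)\,d\Pi_n=n\int F(\mu)\ip{V^\pi}\mu\,d\Pi_n .
\]
Hence $\int\A F\,d\Pi_n=0$. The flow is smooth and births are affine contractions, so the semigroup preserves $C^1(\M)$. Invariance follows.

In general, partition each $\X_k$ into finitely many Borel cells with non-empty interior, so small that $l$ oscillates by at most $\varepsilon$ on each product of cells. Write $\hat\mu=(\mu(A))_A$ for the vector of cell masses. Let $\hat l(A,A')$ be the average of $l$ over $A\times A'$ with respect to $\pi\otimes\pi$. Integrating \eqref{eq:eq} over cells shows that $\hat\pi$ is a $\lambda$-equilibrium of the finite game $(\hat l,\hat m)$.

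Take $\mu_0\sim\Pi_n$, and run the finite dynamics $p_t$ from $p_0=\hat\mu_0$ with the same births. By the finite case, $p_t$ has the law of $\hat\mu_0$. Births do not increase $\|\hat\mu_t-p_t\|_1$. Between births, $\hat\mu_t$ solves the equation of $p_t$ up to an error of at most $2K^2\varepsilon$ in $\ell^1$. Gronwall's inequality gives $\|\hat\mu_t-p_t\|_1\le C\varepsilon$, where $C$ depends only on $t$, $K$ and $\|l\|_\infty$. Letting $\varepsilon$ and the diameters of the cells tend to zero, we get $\E F(\mu_t)=\E F(\mu_0)$ for every polynomial $F$.
\end{proof}

We now show that the algorithm finds this law. Define
\[
\Lambda_T=\frac1T\int_0^T\delta_{\mu_t}\,dt,\qquad
R^2=\max_z\sum_k\Big(\max_{\X_k}h_z-\min_{\X_k}h_z\Big)^2 .
\]
Let $N(\delta)$ be the least cardinality of a subset of $\{h_z\}$ that is $\delta/K$-dense in $\{h_z\}$ for the uniform norm.

\begin{theorem}\label{thm:conv}
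Let $n>0$, and let $\mu_0=\sum_k\delta_{o_k}$ for arbitrary $o_k\in\X_k$.
\begin{enumerate}
\item[(i)] Suppose that the $\lambda$-equilibrium is unique. Then $\Lambda_T\to\Pi_n$ almost surely, and in particular $T^{-1}\int_0^T\mu_t\,dt\to\pi$. Moreover, the law of $\mu_t$ converges to $\Pi_n$ as $t\to\infty$ along a set of density one.
\item[(ii)] Without assuming uniqueness, almost surely every limit point $P$ of $\Lambda_T$ has a $\lambda$-equilibrium as its mean, and satisfies
\begin{equation}\label{eq:hoef}
P(\NI\ge K\lambda+\varepsilon+\delta)\le N(\delta)\,e^{-2n\varepsilon^2/R^2}\qquad(\varepsilon,\delta>0).
\end{equation}
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:hoef} is what Hoeffding's inequality would give if each player could draw $n$ independent samples from the unknown $\pi$.

Two features stand in the way of the usual ergodic arguments. When $\X$ is infinite, $\mu_t$ has finite support and a sample of $\Pi_n$ does not, so their laws are singular at all times. Also, nothing makes the flow contractive. Instead, we compare the process with a time reversal (Lemma \ref{lem:rev}). The comparison costs only $e^{o(T)}$, which forces an identity on all limit points (Lemma \ref{lem:mecke}). We then carry that identity over to the set $\{s=0\}$ (Lemma \ref{lem:ibp}).

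For $x\in\X_k$ define
\[
G_t(x)=\sum_{\tau_i\le t,\ \xi_i\in\X_k}\log(1-B_i)-\int_0^t[V^{\mu_r}]_{\mu_r}(x)\,dr .
\]
The initial particle at $o_k$ has weight $e^{G_t(o_k)}$. The particle born at $\tau_i\le t$ has weight
\begin{equation}\label{eq:weight}
w_i(t)=B_i\exp\big(G_t(\xi_i)-G_{\tau_i}(\xi_i)\big)\le1 .
\end{equation}
Particles at the same position are kept distinct. For $\xi_i\in\X_k$ let $u_i(t)=\log w_i(t)-G_t(o_k)$. The list $\zeta_t=(\xi_i,u_i(t))_{\tau_i\le t}$ determines $\mu_t$. A birth appends an entry and leaves the others unchanged. Between births $\dot u_i=V^\mu(o_k)-V^\mu(\xi_i)$, which is a bounded, smooth, divergence-free vector field.

Let $\rho(dx,du)=n\mathbf 1_{\{s(x)>0\}}\pi(dx)\,du$. A \emph{density} is a non-negative symmetric measurable function $q$ of finite lists such that $\sum_{N\ge0}\frac1{N!}\int q\,d\rho^{\otimes N}=1$. For $\psi\in C(\M\times\X)$ put
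\[
\Psi_T=\sum_{\tau_i\le T}\psi(\mu_{\tau_i},\xi_i)-n\int_0^T\ip{(e^{\psi(\mu_t,\cdot)}-1)s}{\mu_t}\,dt .
\]
The next lemma is a version of the integral fluctuation theorem \cite{Sei05}.

\begin{lemma}\label{lem:rev}
For every density $q$ and every $T>0$,
\[
\E\big[q(\zeta_T)\exp\big(\Psi_T-n\ip{G_T}\pi\big)\big]\le1 .
\]
\end{lemma}

\begin{proof}
The weight $b$ and the coordinate $u$ of a newborn particle satisfy $db=b(1-b)\,du$. By \eqref{eq:eq}, births thus have intensity $ns(x)b(1-b)^n\rho(dx,du)\,dt$. The law of a history with $N$ births in $[0,T]$ is
\[
e^{-Kn\lambda T}\prod_{i=1}^N ns(\xi_i)B_i(1-B_i)^n\,\rho\big(d\xi_i,du_i(\tau_i)\big)\,d\tau_i,\qquad\tau_1<\dots<\tau_N .
\]
By \eqref{eq:drift} and \eqref{eq:slack},
\[
\ip{G_T}\pi=\sum_{\tau_i\le T}\log(1-B_i)+\int_0^T\ip s{\mu_t}\,dt-K\lambda T .
\]
For a list $\zeta$ representing $\mu$, put $r_i(\zeta)=ns(\xi_i)w_ie^{\psi(\mu,\xi_i)}$. Then $\sum_ir_i(\zeta)\le n\ip{e^{\psi(\mu,\cdot)}s}\mu$. So histories with $N$ births contribute to the expectation at most
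\begin{equation}\label{eq:back}
\int q(\zeta_T)\exp\Big(-\int_0^T\sum_jr_j(\zeta_t)\,dt\Big)\prod_{i=1}^Nr_i(\zeta_{\tau_i})\,\rho\big(d\xi_i,du_i(\tau_i)\big)\,d\tau_i .
\end{equation}
Fix the times and positions. The map $(u_i(\tau_i))_{i\le N}\mapsto(u_i(T))_{i\le N}$ is a composition of $N$ flows, the $j$th of which acts on the first $j$ coordinates. It is therefore a volume-preserving bijection of $\mathbb R^N$, and we may integrate over $\zeta_T$ against $\rho^{\otimes N}$ instead.

Consider the process that starts from $\zeta_T$, follows the flow backwards, and deletes entry $i$ at rate $r_i$. For fixed $\zeta_T$, the integral over the times in \eqref{eq:back} equals $q(\zeta_T)$ times the probability that this process deletes all entries within time $T$ in the order $N,\dots,1$. The probabilities of the $N!$ possible orders sum to at most one. By symmetry, \eqref{eq:back} is at most $\frac1{N!}\int q\,d\rho^{\otimes N}$. Summing over $N$ finishes the proof.
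\end{proof}

\begin{lemma}\label{lem:mecke}
Almost surely, every limit point $P$ of $\Lambda_T$ has the following properties, where $\mu\sim P$. First, $\E\A F(\mu)=0$ for every polynomial $F$. Second,
\begin{equation}\label{eq:mecke}
\E\int\psi(\mu,x)\,\mu(dx)=\int\E\,\psi(S_{B,x}\mu,x)\,\pi(dx)
\end{equation}
for every bounded measurable $\psi$ that vanishes when $s(x)=0$.
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. There is a finite deterministic set $\mathcal G\subset C(\X)$ such that almost surely, for all large $T$,
\begin{enumerate}
\item[(a)] $\|G_T/T-g\|_\infty\le\varepsilon$ for some $g\in\mathcal G$;
\item[(b)] $\log B_i\ge-\varepsilon T$ whenever $\tau_i\le T$;
\item[(c)] $G_t(x)\le\varepsilon T$ for all $t\le T$ and $x\in\X$.
\end{enumerate}
For (a), the sum in the definition of $G_T$ is $-\lambda T+o(T)$ by the law of large numbers. The functions $[V^\mu]_\mu$ are uniformly bounded and equicontinuous, so the Arzel\`a-Ascoli theorem applies to their time averages. Claim (b) holds because the $\log B_i$ are independent, identically distributed and integrable.

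For (c), cover each $\X_k$ by finitely many non-empty open sets on which every $V^\mu$ oscillates by at most $\varepsilon/2$. Each such set $O$ contains some $\xi_i$, and $\sup_tG_t(\xi_i)<\infty$ by \eqref{eq:weight}. On $O$ we have $G_t\le G_t(\xi_i)+\varepsilon t/2$, which gives (c).

For $g\in\mathcal G$ define
\[
Q_{g,T}=\bigcup_k\big\{(x,u):x\in\X_k,\ g(x)-4\varepsilon\le u/T+g(o_k)\le\varepsilon\big\},
\]
and consider the density
\[
q_T(\zeta)=\frac1{|\mathcal G|}\sum_{g\in\mathcal G}e^{-\rho(Q_{g,T})}\,\mathbf 1\{\text{all entries of $\zeta$ lie in }Q_{g,T}\}.
\]
Suppose that (a)--(c) hold, and take $g$ as in (a). By \eqref{eq:weight}, all entries of $\zeta_T$ lie in $Q_{g,T}$. Also $g\le2\varepsilon$, so $5\varepsilon-g$ is positive and
\[
\rho(Q_{g,T})\le nT\ip{5\varepsilon-g}\pi\le-n\ip{G_T}\pi+6nK\varepsilon T .
\]
Hence
\[
\log q_T(\zeta_T)-n\ip{G_T}\pi\ge-6nK\varepsilon T-\log|\mathcal G| .
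\]
On the other hand, Lemma \ref{lem:rev}, Markov's inequality and the Borel-Cantelli lemma show that almost surely, for all large integers $T$,
\[
\log q_T(\zeta_T)-n\ip{G_T}\pi+\Psi_T\le2\log T .
\]
As $\varepsilon$ was arbitrary, $\limsup\Psi_T/T\le0$ almost surely along the integers. The family $\Lambda_T$ has the same limit points along the integers as along the reals.

The processes $F(\mu_T)-\int_0^T\A F(\mu_t)\,dt$ and
\[
\sum_{\tau_i\le T}\psi(\mu_{\tau_i},\xi_i)-n\lambda\int_0^T\!\!\int\E_B\,\psi(S_{B,x}\mu_t,x)\,m(dx)\,dt
\]
are martingales with predictable quadratic variation $O(T)$, so they are $o(T)$ almost surely. We apply these facts to a countable dense set of $\psi$, and to monomials $F$ built from a countable dense subset of $C(\X)$, and extend by continuity. Almost surely, every limit point then satisfies $\E\A F=0$ for all polynomials, and
\[
\lambda\int\E\,\psi(S_{B,x}\mu,x)\,m(dx)\le\E\int(e^{\psi(\mu,x)}-1)\,s(x)\,\mu(dx)
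\]
for all continuous $\psi$. Replace $\psi$ by $\pm\eta\psi$, divide by $\eta$ and let $\eta\downarrow0$. This gives
\[
\lambda\int\E\,\psi(S_{B,x}\mu,x)\,m(dx)=\E\int\psi(\mu,x)\,s(x)\,\mu(dx),
\]
an equality of finite measures on $\M\times\X$. Dividing both by $s$ on $\{s>0\}$ gives \eqref{eq:mecke}.
\end{proof}

Without the restriction on $\psi$, \eqref{eq:mecke} is the Mecke-type identity that characterises the Dirichlet process \cite{DL23}. To reach the set $\{s=0\}$, we use the fact that a birth for one player changes the direction in which the others reweight. Define
\[
\K_hF(\mu)=\D_hF(\mu)-n\ip h{\mu-\pi}F(\mu).
\]

\begin{lemma}\label{lem:ibp}
Let $P$ have the two properties in Lemma \ref{lem:mecke}. Let $\HH$ be the linear space of bounded measurable $h$ such that $\E\K_hF=0$ for all polynomials $F$. Then $\HH$ contains
\begin{enumerate}
\item[(1)] the blockwise constant functions;
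\item[(2)] the bounded measurable functions that vanish on $\{s=0\}$;
\item[(3)] the functions $l(\cdot,y)-l(\cdot,y')$ with $y,y'$ in the same block.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (1), $\K_h=0$.

For (2), put $F'(\mu,x)=\partial_bF(S_{b,x}\mu)|_{b=0}$. Then
\[
\D_hF(\mu)=\int h(x)F'(\mu,x)\,\mu(dx),\qquad F'(S_{b,x}\mu,x)=(1-b)\,\partial_bF(S_{b,x}\mu).
\]
We use \eqref{eq:mecke}, integrate by parts in $b$, and use \eqref{eq:mecke} again:
\[
\E\D_hF=n\int h(x)\,\E\big[F(S_{B,x}\mu)-F(\mu)\big]\,\pi(dx)=n\,\E\big[\ip h{\mu-\pi}F(\mu)\big].
\]

For (3), first take $\psi(\mu,x)=F(\mu)s(x)$ in \eqref{eq:mecke}. It shows that the second term of \eqref{eq:gen} has mean $n\E[\ip{V^\pi}\mu F]$. Since $\ip{V^\mu}{\mu-\pi}=\ip{V^\pi}\mu$, the identity $\E\A F=0$ becomes
\begin{equation}\label{eq:flow}
\E\,\K_{V^\mu}F(\mu)=0\qquad\text{for every polynomial }F.
\end{equation}
Apply this to $F(\mu)\ip{s\chi}\mu$ with $\chi\in C(\X)$. The product rule gives
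\[
\E\int s(y)\chi(y)W(\mu,y)\,\mu(dy)=0,\qquad W(\mu,y):=\K_{V^\mu}F(\mu)+[V^\mu]_\mu(y)F(\mu).
\]
By \eqref{eq:mecke}, $\int\chi(y)\,\E W(S_{B,y}\mu,y)\,m(dy)=0$. Since $W$ is continuous and $m$ has full support,
\begin{equation}\label{eq:W}
\E\,W(S_{B,y}\mu,y)=0\qquad\text{for every }y\in\X .
\end{equation}

Fix $y\in\X_j$, and write $\mu'=S_{b,y}\mu$ and $F_b=F\circ S_{b,y}$. Put $h=l(\cdot,y)-V^{\mu^j}$, which depends on $\mu$ and vanishes on $\X_j$. Put $a=[V^\mu]_\mu(y)$, which equals $-\ip h\mu$ by \eqref{eq:anti}. Then
\[
V^{\mu'}=V^\mu+bh,\qquad[V^{\mu'}]_{\mu'}(y)=(1-b)a,\qquad\ip{V^\pi}{\mu'}=\ip{V^\pi}\mu-b\ip h\pi .
\]
Reweighting $\mu'$ amounts to reweighting $\mu$ and changing $b$. For any $g$ this gives
\[
\D_gF(\mu')=\D_gF_b(\mu)+b(1-b)\,[g]_\mu(y)\,\partial_bF_b(\mu).
\]
Combining these formulas, with the right-hand side evaluated at $\mu$,
\[
W(\mu',y)=\K_{V^\mu}F_b+b\,\D_hF_b+nb\ip h\pi F_b+a(1-b)\,\partial_b(bF_b).
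\]
The first term has mean zero by \eqref{eq:flow}. Let $\widetilde F=\E_B[BF_B]$. After integration against $n(1-b)^{n-1}db$, the last term becomes $na\widetilde F$, by parts. So \eqref{eq:W} says that $\E\K_h\widetilde F=0$.

Every polynomial is of the form $\widetilde F$. Indeed, the polynomials are spanned by monomials in which each factor involves a single block. A monomial with $d$ factors from block $j$ is sent to $\E[B(1-B)^d]$ times itself, plus monomials with fewer such factors. Induction on $d$ proves the claim. Thus $\E\K_hF=0$ for all polynomials $F$, with $h=l(\cdot,y)-V^{\mu^j}$. Subtracting the same identity for $y'\in\X_j$ proves (3).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
We work on the event of Lemma \ref{lem:mecke}. Let $P$ be a limit point and $\mu\sim P$. For continuous $h\in\HH$ and $\theta\in\mathbb R$, put $F_\theta(\mu)=\prod_k\ip{e^{\theta h}}{\mu^k}^{-n}$. This is a smooth function of $K$ linear functionals, so $\E\K_hF_\theta=0$ by polynomial approximation in $C^1$. Direct differentiation gives $\K_hF_\theta=\partial_\theta F_\theta+n\ip h\pi F_\theta$. Therefore
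\begin{equation}\label{eq:MK}
\E\prod_k\ip{e^{\theta h}}{\mu^k}^{-n}=e^{-n\theta\ip h\pi}.
\end{equation}
We also need the following observation:
\begin{equation}\label{eq:obs}
\sigma\in\M\text{ and }\ip h{\sigma-\pi}=0\text{ for all }h\in\HH\quad\Longrightarrow\quad\sigma\text{ is a $\lambda$-equilibrium}.
\end{equation}
Indeed, Lemma \ref{lem:ibp}(2) gives $s\sigma=s\pi=\lambda m$, and (3) shows that $V^\sigma-V^\pi$ is blockwise constant.

\emph{Part (ii).} Taking $F=1$ in the definition of $\HH$ shows that \eqref{eq:obs} applies to the mean of $P$. Next, integrate the functions in Lemma \ref{lem:ibp}(3) against $\pi^j(dy')$, with $y=z_j$, and sum over $j$. This gives $h_z-V^\pi\in\HH$. The function $V^\pi$ is $s$ plus a blockwise constant, so $h_z\in\HH$.

Hoeffding's lemma, applied to each $\mu^k$, gives
\[
\prod_k\ip{e^{-\theta h_z}}{\mu^k}\le\exp\big(-\theta\ip{h_z}\mu+\theta^2R^2/8\big).
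\]
With \eqref{eq:MK} this yields $\E e^{n\theta\ip{h_z}{\mu-\pi}}\le e^{n\theta^2R^2/8}$. Since $\ip{h_z}\pi\le K\lambda$, we obtain
\[
P\big(\ip{h_z}\mu\ge K\lambda+\varepsilon\big)\le e^{-2n\varepsilon^2/R^2}.
\]
A union bound in \eqref{eq:NI} gives \eqref{eq:hoef}.

\emph{Part (i).} The mean of $P$ is now $\pi$. We claim that $\HH$ is dense in $L^1(\pi)$, by an argument of Douglas \cite{Dou64}. Otherwise there is a non-zero $g\in L^\infty(\pi)$ with $|g|\le1$ and $\ip{hg}\pi=0$ for all $h\in\HH$. Then $(1+g)\pi\in\M$ by Lemma \ref{lem:ibp}(1), and it is a second $\lambda$-equilibrium by \eqref{eq:obs}. This is a contradiction.

For each polynomial $F$ we have $|\K_hF(\mu)|\le C_F\ip{|h|}{\mu+\pi}$, and so $|\E\K_hF|\le2C_F\|h\|_{L^1(\pi)}$. By density, $\HH$ contains every bounded measurable function. Thus \eqref{eq:MK} holds for all $h\in C(\X)$.

This identity determines $P$. To see this, take $e^{\theta h}=1-\sum_it_if_i$, with each $f_i$ continuous and supported in one block, and expand around $t=0$. The coefficients are positive multiples of the mixed moments of the $\ip{f_i}\mu$. The law $\Pi_n$ also satisfies \eqref{eq:MK}: this is the Cifarelli-Regazzoni identity \cite{CR90}, obtained by integrating out the total mass in the Laplace transform of the Gamma process. Hence $P=\Pi_n$, and $\Lambda_T\to\Pi_n$ by compactness.

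Finally, two independent copies of the process form the dynamics \eqref{eq:dyn} for a game with $2K$ players, made of two copies of the game that do not interact. Its only $\lambda$-equilibrium is $(\pi,\pi)$, so its occupation measure converges to $\Pi_n\otimes\Pi_n$. If $F$ is continuous and $\int F\,d\Pi_n=0$, we test with $F\otimes F$ and take expectations to get
\[
\frac1T\int_0^T\big(\E F(\mu_t)\big)^2dt\longrightarrow0 .
\]
Sum over a countable dense family of such $F$, with sufficiently small positive weights. A bounded non-negative function whose time averages tend to zero tends to zero along a set of density one. This completes the proof.
\end{proof}

For finite games we also obtain a rate in time, which does not deteriorate as $n$ or the loss grows.

\begin{proposition}
If $\X$ is finite, then for every initial law
\[
\chi^2\big(\mathrm{Law}(\mu_t)\,|\,\Pi_n\big)\le e^{-\kappa t}\chi^2\big(\mathrm{Law}(\mu_0)\,|\,\Pi_n\big),\qquad\kappa=\min_x\frac{\lambda m(x)}{\pi(x)+1/n}.
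\]
\end{proposition}

\begin{proof}
Let $\Gamma$ and $Z$ be independent Gamma variables with shapes $\alpha$ and $1$. We compute a maximal correlation, in the spirit of \cite{DKS01}. The operator $f\mapsto\E[\E[f(\Gamma)\mid\Gamma+Z]\mid\Gamma]$ is self-adjoint. It maps $x^d$ to a polynomial of degree $d$ with leading coefficient $\alpha/(\alpha+d)$. Polynomials are dense, so its norm on centred functions is $\alpha/(\alpha+1)$. Therefore
\[
\E\big(f(\Gamma+Z)-f(\Gamma)\big)^2\ge\E\Var\big(f(\Gamma)\mid\Gamma+Z\big)\ge\frac{\Var f(\Gamma)}{\alpha+1}.
\]
The Efron-Stein inequality for the Gamma variables that define $\mu\sim\Pi_n$ now gives
\[
\Var_{\Pi_n}F\le\sum_x(n\pi(x)+1)\,\E\big(F(S_{B,x}\mu)-F(\mu)\big)^2 .
\]
For $F\in C^1(\M)$, the identity $\int\A(F^2)\,d\Pi_n=0$ yields
\[
-2\int F\A F\,d\Pi_n=n\lambda\sum_xm(x)\,\E\big(F(S_{B,x}\mu)-F(\mu)\big)^2\ge\kappa\Var_{\Pi_n}F .
\]
So the semigroup contracts variances by the factor $e^{-\kappa t}$, and so does its adjoint in $L^2(\Pi_n)$.
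\end{proof}

\section{An explicit LDP for the NI error}

With the long-time law known, its large deviations follow from two published facts. Let $\nu$ be a probability measure of full support on a compact metric space. First, $\mathrm{DP}(n\nu)$ satisfies an LDP with speed $n$ and rate function $H(\nu|\cdot)$ \cite{GO00}. Second, for continuous $f$ and real $a$,
\begin{equation}\label{eq:HT}
\inf\{H(\nu|\sigma):\ip f\sigma\ge a\}=\sup_\theta\int\log\big(1+\theta(a-f)\big)\,d\nu .
\end{equation}
Here $\sigma$ ranges over probability measures, and $\theta\ge0$ over the values for which $1+\theta(a-f)>0$ everywhere. This is the formula of Honda and Takemura \cite{HT10} when $\min f\le a<\max f$. In the other cases both sides are $0$ or both are $\infty$. See \cite[Theorem 2.3 and Lemma 2.4]{PBM24} for both facts in this setting.

\begin{corollary}\label{cor:ldp}
Suppose that the $\lambda$-equilibrium $\pi$ is unique. The long-time laws $\Pi_n$ satisfy an LDP on $\M$ with speed $n$ and rate function $I(\mu)=\sum_kH(\pi^k|\mu^k)$. Let $\Lambda_T^n$ be the occupation measure for $n\in\mathbb N$, started from pure strategies. For every $a>\NI(\pi)$, almost surely,
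\[
\lim_{n\to\infty}\frac1n\log\limsup_{T\to\infty}\Lambda^n_T(\NI\ge a)=\lim_{n\to\infty}\frac1n\log\liminf_{T\to\infty}\Lambda^n_T(\NI\ge a)=-\mathcal E(a),
\]
where, with the suprema as in \eqref{eq:HT},
\begin{equation}\label{eq:E}
\mathcal E(a)=\inf_z\ \inf_{a_1+\dots+a_K=a}\ \sum_k\sup_\theta\int_{\X_k}\log\big(1+\theta(a_k-h_z)\big)\,d\pi^k .
\end{equation}
Moreover, $\mathcal E(a)\ge2(a-\NI(\pi))^2/R^2$.
\end{corollary}

\begin{proof}
The LDP follows from the first fact and the independence of the players. By Theorem \ref{thm:conv}, both limits in $T$ lie between $\Pi_n(\NI>a)$ and $\Pi_n(\NI\ge a)$.

The infima of $I$ over these two sets agree. Indeed, suppose that $I(\mu)<\infty$ and $\ip{h_z}\mu\ge a$. Then $\mu$ has full support, and $h_z$ is not blockwise constant because $a>\ip{h_z}\pi$. Reweighting $\mu$ by $e^{\theta h_z}$ with small $\theta>0$ therefore strictly increases $\ip{h_z}\mu$, and it changes $I$ by $O(\theta)$.

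By \eqref{eq:NI} and \eqref{eq:HT}, the common infimum is \eqref{eq:E}. Finally, Pinsker's inequality and the Cauchy-Schwarz inequality give $\ip{h_z}{\mu-\pi}\le R\sqrt{I(\mu)/2}$, which is the lower bound.
\end{proof}

For two players and a loss with values in $[0,1]$ we have $R^2\le2$. Hence $\mathcal E(2\lambda+\varepsilon)\ge\varepsilon^2$, whatever the strategy spaces, the reference measure and $\lambda$. The two parameters thus have separate roles: $\lambda$ sets the bias, and $n$ sets the fluctuations. For finite games, the rate function $I$ is the Lyapunov function used in \cite{ASI22} for the deterministic equation.

As an example, take $l(x,y)=\cos(x-y)$ on two circles, with $m$ uniform. Then $\pi=m$ and $s=\lambda$. For $f=\cos$ and a level $r\in[0,1)$, both sides of \eqref{eq:HT} equal $-\log(1-r^2)$. The infimum is attained by the Poisson kernel with parameter $r$, and the supremum at $\theta=2r/(1-r^2)$. By convexity,
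\[
\mathcal E(a)=-2\log\big(1-a^2/4\big),\qquad0<a<2,
\]
for every $\lambda>0$.

\end{document}
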